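# Exact Identification of Ridge Statistics by One Left Multiplication

Claude

*Autonomous unpublished manuscript*

## Abstract

Some federated unlearning servers store two additive summaries of their training data and publish a ridge classifier after each update. Quan and Montana proved that a client making known moment changes can identify these summaries exactly when the changes span the feature space. We give a simpler proof of their full theorem. Sufficiency is the usual right-inverse calculation. For necessity, we multiply the server's equations by one matrix that fixes every probe. This produces a second valid state with the same responses, without referring to response differences or fitting the baseline. The original proof is already short, so the saving is modest. We also realize the second state by appending labelled examples, which extends necessity to datasets with real features and one-hot labels.

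## 1 Introduction

Federated unlearning lets a participant withdraw data from a shared model. When that model is a ridge classifier on frozen features, withdrawal amounts to subtraction from two stored matrices [1]. The server keeps the matrices private but releases the classifier computed from them.

Quan and Montana [2] determine when such releases expose the matrices. Their Theorem 1 states that identification is possible if and only if the stacked probes have full row rank. To prove necessity, they pass to differences of responses and perturb the Gram matrix in a direction those differences miss. They then refit the moment matrix to the baseline and verify the remaining responses. Theirs is the only earlier proof of this theorem that we know.

The underlying linear algebra has a long history. Khatri and Mitra study positive semidefinite solutions of linear matrix equations [3], and Bierly et al. give existence criteria for these and other structured solutions [4]. Van Waarde et al. characterize identification of an input/state system by full row rank [5, Proposition 6]. Their proof of Theorem 8 also uses a rank-one modification along a left null vector. In econometrics, multiplying structural equations by a nonsingular matrix is the classical way to obtain an observationally equivalent model [6].

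Our proof borrows that last idea. The multiplier must fix the known probes while keeping the Gram matrix symmetric and positive semidefinite. For regularized Gram matrix $A$ and an unprobed direction $u$, the choice $I+Auu^\top$ meets both requirements.

We use this multiplier in three ways. First, it reduces necessity to one multiplication. Second, it gives the response bound and the attacker-data criterion of [2] with no further construction. Third, its effect can be reproduced by labelled examples, a case that the necessity statement in [2] explicitly leaves out.

## 2 Background

A dataset with features $f_i\in\mathbb R^d$ and one-hot labels $y_i\in\{e_1,\ldots,e_c\}\subset\mathbb R^c$ has Gram and moment matrices

$$
S=\sum_i f_if_i^\top,\qquad G=\sum_i f_iy_i^\top .
$$

For a ridge coefficient $\gamma>0$, write $A=S+\gamma I$ and $H=A^{-1}$. The released classifier, or *head*, is $W=HG$. As in [2], the admissible states form the class

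$$
\mathcal C_\gamma=\{(A,G):A=A^\top\succeq\gamma I,\ G\in\mathbb R^{d\times c}\}.
$$

We use one fact about the Moore–Penrose pseudoinverse. If $M$ has full row rank, then $M^\dagger=M^\top(MM^\top)^{-1}$, so $MM^\dagger=I$.

## 3 Threat Model

The client sees a baseline head $W_0$ and then $m$ further heads. When $W_j$ is released, the client has shifted the moment matrix by a known total $Q_j\in\mathbb R^{d\times c}$ and left the Gram matrix unchanged. Arithmetic is exact, and no other updates occur. With $Q_0=0$, the observations satisfy

$$
AW_j=G+Q_j,\qquad j=0,\ldots,m. \tag{1}
$$

Call a state in $\mathcal C_\gamma$ *consistent* if it satisfies (1) for the observed $W_j$ and $Q_j$. Its first component is invertible, so this is equivalent to releasing exactly the observed heads. The observations *identify* the state if only one state is consistent.

### 3.1 Exact Identification from Moment Probes

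Write $Q=[Q_1,\ldots,Q_m]$ and $R=[W_1-W_0,\ldots,W_m-W_0]$.

**Theorem 1 (exact recovery; Quan and Montana [2]).** *Let $\gamma>0$, possibly unknown to the client, and let $(A,G)\in\mathcal C_\gamma$. The observations identify $(A,G)$ if and only if $\operatorname{rank}Q=d$, or equivalently $\operatorname{rank}R=d$. In that case,*

$$
A=QR^\dagger,\qquad H=RQ^\dagger,\qquad G=AW_0. \tag{2}
$$

**Proof of sufficiency.** By (1), every consistent state has $G=AW_0$, $AR=Q$ and $HQ=R$. Thus $Q$ and $R$ have equal rank. If that rank is $d$, then $RR^\dagger=QQ^\dagger=I$, so every consistent state is given by (2).

**Proof of necessity.** If $\operatorname{rank}Q<d$, choose $u\ne0$ with $u^\top Q=0$ and multiply (1) on the left by $T=I+Auu^\top$. Since $TQ_j=Q_j$, this gives

$$
(TA)W_j=TG+Q_j,\qquad j=0,\ldots,m.
$$

As $TA=A+(Au)(Au)^\top\succeq\gamma I$ and $Au\neq0$, the pair $(TA,TG)$ is a second consistent state. ∎

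Knowledge of $\gamma$ affects neither direction. The formulas (2) do not involve it, and the second state lies in the same class $\mathcal C_\gamma$ as the first. This completes the proof of the theorem, and the rest of this section draws consequences.

**Corollary 1 (response complexity; cf. [2]).** *Identification takes exactly $\lceil d/c\rceil$ probe responses beyond the baseline, even when probes may be chosen adaptively.*

**Proof.** For $m=\lceil d/c\rceil$, use the stack $Q=[I_d,0]$ from [2]. Any run that stops with $mc<d$ has $\operatorname{rank}Q<d$, so a second state is consistent with that run. Fix the client's random choices. By induction on $j$, the client sends the same probes to the second state and receives the same heads. ∎

### 3.2 Attacker-Data Additions

Adding examples also changes the Gram matrix. Suppose response $j$ carries a known symmetric Gram change $P_j$, with $P_0=0$ and $A+P_j\succ0$, so that $(A+P_j)W_j=G+Q_j$. Following [2], put $Z_j=Q_j-P_jW_j$ and $Z=[Z_1,\ldots,Z_m]$. The equations become

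$$
AW_j=G+Z_j,\qquad j=0,\ldots,m.
$$

This is (1) with the known matrices $Z_j$ in place of $Q_j$, so the same proof applies. The second state remains valid during probing because $TA+P_j\succeq A+P_j\succ0$. We recover the criterion of [2]: the state is identified if and only if $\operatorname{rank}Z=d$, and then $A=ZR^\dagger$ and $G=AW_0$.

### 3.3 Realizing the Second State with Labelled Examples

Membership in $\mathcal C_\gamma$ does not guarantee that a state comes from a dataset. For example, a dataset with $S=0$ must have $G=0$. Restricting attention to dataset states could therefore conceivably make identification easier. The next result shows that the rank condition is still necessary.

**Proposition 1 (necessity over labelled datasets).** *Suppose $(A,G)$ comes from a finite dataset with features in $\mathbb R^d$ and one-hot labels. If $\operatorname{rank}Q<d$, then appending $c+2$ suitable examples gives a different state with the same responses.*

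**Proof.** Take $u$ as in the necessity proof, scaled so that $g=G^\top u$ has $\|g\|_2\le1$. Put $v=Au$ and $s=\sqrt{(1-\|g\|_2^2)/2}$. Append the examples

$$
(g_1v,e_1),\ \ldots,\ (g_cv,e_c),\qquad (sv,e_1),\qquad(-sv,e_1).
$$

Their Gram matrix is $(\|g\|_2^2+2s^2)vv^\top=vv^\top=TA-A$. The moments of the last two examples cancel, so the total added moment is $vg^\top=Auu^\top G=TG-G$. The enlarged dataset therefore has state $(TA,TG)$, which is consistent and differs from $(A,G)$. ∎

The last two examples adapt a device from [2]. There, a feature is added and its negative deleted to cancel a Gram change. Here both are added to cancel a moment change.

## 4 Proof Comparison

The two sufficiency arguments coincide. Table 1 lists the steps of the two necessity arguments.

**Table 1.** Steps from $\operatorname{rank}Q<d$ to a second consistent state.

| Step | Quan and Montana [2] | This proof |
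|---|---|---|
| Transfer the rank defect | Use $AR=Q$ to get $\operatorname{rank}R<d$ | Not needed |
| Choose a direction | $v^\top R=0$ | $u^\top Q=0$ |
| Construct the state | Set $A'=A+\varepsilon vv^\top$, then fit $G'=A'W_0$ | Multiply (1) by $T$ |
| Check admissibility | $A'-A=\varepsilon vv^\top$ | $TA-A=(Au)(Au)^\top$ |
| Apply orthogonality | $A'R=AR=Q$ | $TQ_j=Q_j$ |
| Return from differences to heads | Expand $A'(W_0+(W_j-W_0))$ and use the baseline equation | Not needed |

The earlier argument eliminates $G$, works with the reduced equation $AR=Q$, and then restores $G$. Left multiplication acts on $A$ and $G$ together, so necessity needs neither the elimination nor the restoration.

The resulting state is the one in [2] with $v=Au$ and $\varepsilon=1$. This agreement is forced up to a scalar when $\operatorname{rank}Q=d-1$. Indeed, any consistent $(A',G')$ has $A'-A$ symmetric and $(A'-A)R=0$. The left kernel of $R$ is spanned by $Au$, so $A'-A$ is a multiple of $(Au)(Au)^\top$, and $G'=A'W_0$. Proofs can therefore differ in this case only in how they obtain and verify the state.

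## 5 Discussion and Conclusions

A direction missed by every probe yields a multiplier that changes the hidden state and preserves every released head. Together with the right-inverse formulas, this proves the identification theorem for all dimensions, all $\gamma>0$ and all states in $\mathcal C_\gamma$, including those with singular $S$.

The theorem and the rank-one family of alternatives are due to Quan and Montana, and equivalence under left multiplication is classical. Our contributions are the choice of multiplier, the shorter necessity argument, and the realization by labelled examples. That realization allows arbitrary real features and an unknown sample count. It does not address a client who knows the sample count or restricts features to the range of a particular encoder.
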